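\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\PL{\mathcal{PL}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Dilating PL functions and the construction of efficient ReLU DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that a continuous function $f:\R^d \to \R$ which is affine on each of
$n$ simplices and zero elsewhere is a signed sum of at most $n$ simplex functions. The proof
consists of adding up the increments of the one-variable function $t \mapsto tf(x/t)$.
It follows that a single ReLU architecture, with at most $\log_2(d)+2$ hidden layers and
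$12dn$ neurons, computes every such $f$. This recovers and sharpens a theorem of Calegari.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a simpler proof of the following theorem of Calegari
\cite[Theorem~2.4]{Calegari}: a compactly supported piecewise linear function $f$ on a mesh of
$n$ simplices in $\R^d$ is a signed sum of at most $2n$ {\em simplex functions}, and all such
$f$ are computed by one ReLU architecture of depth $2\log_2(d)+O(1)$ and of width and size
$O(d^2n)$. Our argument is self-contained. Its main step is that the total change of a
continuous piecewise linear function of {\em one} variable is the sum of slope times length
over its pieces. It also needs only $n$ terms, depth $\log_2(d)+2$, and $O(dn)$ neurons.

Exact representation of PL functions by ReLU networks has a large literature. Depth
logarithmic in $d$ goes back to \cite{Wang_Sun,Arora}, and two hidden layers are now known to
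suffice if the width is unconstrained \cite{Brunck}. The constructions from nodal basis
functions in \cite{He,Hu_Xu,Longo,Petersen_Zech} give bounds that involve the number of
simplices at a vertex, and \cite{Zanotti} obtains linear size when $d=2$.

The closest work is \cite{Calegari}, to which we owe simplex functions, the idea of coning off
the graph of $f$, and the parallel architecture. There the support of $f$ is enlarged to a ball
and glued to the graph to form an immersed sphere, and the decomposition comes from a
degree~1 triangulation of the relative homology class that the sphere bounds. A second
geometric argument shows that the graph of a simplex function is a pyramid with $O(d^2)$ sides.
Neither argument is needed here. The first is replaced by the telescoping sum
\eqref{eq:slopes}, which uses no topology or orientations and adds nothing to the mesh.
The second is replaced by the remark that the length of an interval is the difference of its
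endpoints. The tools are classical: $tf(x/t)$ is the {\em perspective} of $f$
\cite[\S3.2.6]{Boyd_Vandenberghe}, formula \eqref{eq:normal} is one step of Fourier--Motzkin
elimination, and maxima are computed by binary trees as in \cite{Arora} and
\cite[Remark~2.6]{Longo}.

\section{A representation theorem}

Throughout, $d$ and $n$ are positive integers. A {\em mesh} is a finite collection of closed
$d$-simplices in $\R^d$ with disjoint interiors; they need not meet face to face. We write
$\PL(d,n)$ for the set of continuous functions $\R^d \to \R$ that are affine on each simplex of
some mesh of at most $n$ simplices, and vanish outside their union.

Let $\rho(s)=\max(0,s)$ be the ReLU. The {\em depth} of a network is its number of hidden
layers, and its {\em width} is the number of neurons in the largest of them. Since {\em size}
may mean either the number of hidden neurons or the number of parameters (weights and biases),
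we bound both. Counting the input and output layers as well would only change the constants.

A simplex function records the vertical thickness of a simplex lying over $\R^d$.

\begin{definition}[Simplex function \cite{Calegari}]
A $(d+1)$-dimensional simplex $\Delta \subset \R^d \times \R$ is {\em nondegenerate} if each of
its facets projects onto a $d$-dimensional simplex in $\R^d$. Its {\em simplex function} is
$$\tau(\Delta)(x) = \bigl|\{y \in \R : (x,y) \in \Delta\}\bigr|,$$
where $|I|$ denotes the length of a (possibly empty) interval $I$.
\end{definition}

\begin{lemma}[Top minus bottom]\label{lemma:normal}
For every nondegenerate $\Delta$ there are affine functions $g_1,\dots,g_p$ and
$h_1,\dots,h_q$ on $\R^d$, with $1 \le p,q \le d+1$, such that
\begin{equation}\label{eq:normal}
\tau(\Delta) = \rho\Bigl(\min_j h_j - \max_i g_i\Bigr).
\end{equation}
All simplex functions on $\R^d$ are therefore computed, for suitable parameters, by a single
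ReLU network $T$ with
\begin{enumerate}
\item depth at most $\log_2(d)+2$;
\item width at most $6d$; and
\item at most $12d$ hidden neurons and $48d^2$ parameters.
\end{enumerate}
\end{lemma}
\begin{proof}
No facet of $\Delta$ is vertical, so each of the $d+2$ inequalities defining $\Delta$ has the
form $y \ge g_i(x)$ or $y \le h_j(x)$. Both forms occur, because $\Delta$ is bounded. Thus
$(x,y) \in \Delta$ exactly when $\max_i g_i(x) \le y \le \min_j h_j(x)$, which gives
\eqref{eq:normal}.

Let $m$ be the power of $2$ with $d+1 \le m \le 2d$, and repeat entries until both lists have
length $m$. The maximum or minimum of two numbers costs three neurons:
\begin{align*}
\max(a,b) &= \rho(b)-\rho(-b)+\rho(a-b),\\
\min(a,b) &= \rho(b)-\rho(-b)-\rho(b-a).
\end{align*}
Two binary trees of these gates, followed by one more $\rho$, compute \eqref{eq:normal} with
hidden layers of $3m,3m/2,\dots,6,1$ neurons. Each neuron of the first layer has $d+1$
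parameters. The others, including the output, number fewer than $3m$, and each has at most six
weights and no bias. So $T$ has depth $\log_2(m)+1$, width $3m$, at most $6m$ hidden neurons,
and at most $3m(d+7)$ parameters. Now use $m \le 2d$.
\end{proof}

\begin{remark}
Rewriting \eqref{eq:normal} as $\max(0,\min_{i,j}(h_j-g_i))$ gives a max-min form with
quadratically many terms, as in \cite[Lemma~2.2]{Calegari}. Keeping the two lists apart is what
saves a factor of $d$ in the number of neurons.
\end{remark}

To decompose $f$, dilate its graph about the origin by a factor $t$ that grows from $0$ to $1$.
Each face of the graph sweeps out a simplex, while the point of the graph above a fixed $x$
moves from height $0$ to height $f(x)$. The proof follows this point.

\begin{theorem}\label{theorem:main}
Every $f \in \PL(d,n)$ has the form $f=\sum \pm\tau(\Delta_i)$, with at most $n$ nondegenerate
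simplices $\Delta_i$. All functions in $\PL(d,n)$ are therefore computed, for suitable
parameters, by a single ReLU network $\Phi$ with
\begin{enumerate}
\item depth at most $\log_2(d)+2$;
\item width at most $6dn$; and
\item at most $12dn$ hidden neurons and $48d^2n$ parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose the origin of $\R^d$ off the finitely many hyperplanes spanned by facets of simplices of
the mesh. On each simplex $\sigma$ of the mesh, write $f(z)=a_\sigma \cdot z + c_\sigma$.

Fix any $x \in \R^d$. Put $\varphi(t)=tf(x/t)$ for $0<t\le 1$, and $\varphi(0)=0$. As $f$ is
continuous and bounded, $\varphi$ is continuous on $[0,1]$. By convexity, each set
$$I_\sigma = \{t \in (0,1] : x/t \in \sigma\}$$
is an interval. These intervals do not overlap except at endpoints: a point common to two
simplices lies on a facet hyperplane, and since that hyperplane misses the origin, it contains
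$x/t$ for at most one $t$. We have $\varphi(t)=a_\sigma\cdot x + c_\sigma t$ on $I_\sigma$, and
$\varphi=0$ outside these intervals. Adding up increments gives
\begin{equation}\label{eq:slopes}
f(x) = \varphi(1)-\varphi(0) = \sum_\sigma c_\sigma\,|I_\sigma|.
\end{equation}

Discard the terms with $c_\sigma=0$. For the others, the hyperplane spanned by the graph of
$f|\sigma$ misses the origin of $\R^{d+1}$, so the cone
$$\Delta_\sigma = \{(tz,\,tf(z)) : z \in \sigma,\ 0 \le t \le 1\}$$
is a $(d+1)$-simplex. Its facets project onto $\sigma$ and onto the cones from $0$ over the
facets of $\sigma$, so it is nondegenerate by the choice of origin. Leaving aside the cone
point, the points of $\Delta_\sigma$ over $x$ are exactly the $(x,\varphi(t))$ with
$t \in I_\sigma$. Since $\varphi$ has slope $c_\sigma$ there,
$\tau(\Delta_\sigma)(x)=|c_\sigma|\,|I_\sigma|$. Thus \eqref{eq:slopes} says that
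$$f = \sum_\sigma \sign(c_\sigma)\,\tau(\Delta_\sigma).$$

For $\Phi$, run $n$ copies of $T$ in parallel with a common input and a common output neuron.
The output weights are the signs $\sign(c_\sigma)$, and $0$ for any unused copies.
\end{proof}

\section{Convex domains}

If we let $t$ run from $1$ to $\infty$ instead, the same computation produces networks for
functions that need not have compact support, on cells that need not be simplices. In the next
statement the cells may be unbounded, and $K$ may be all of $\R^d$.

\begin{theorem}
Let $K \subset \R^d$ be a convex set which is the union of $n$ closed $d$-dimensional convex
polyhedra with disjoint interiors, each with at most $r$ facets, where $r \ge 2$. Let
$f:K \to \R$ be continuous, and affine on each of these cells. Then $f$ is computed on $K$ by
a ReLU network whose architecture depends only on $d,n,r$, with depth at most $\log_2(r)+2$ and
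at most $12r(n+1)$ hidden neurons.
\end{theorem}
\begin{proof}
Choose the origin in the interior of a cell $\sigma_0$, and off all facet hyperplanes. Let
$\ell$ be the affine function that agrees with $f$ on $\sigma_0$, and let $c_\sigma$ be the
constant term of $f-\ell$ on the cell $\sigma$. For $x \in K$ the function
$t \mapsto t\,(f-\ell)(x/t)$ is defined for all $t \ge 1$ by convexity, and vanishes for large
$t$. Adding up its increments as in \eqref{eq:slopes} gives
$$f(x) = \ell(x) - \sum_{\sigma \ne \sigma_0} c_\sigma\,|J_\sigma|,
\qquad J_\sigma = \{t \ge 1 : x/t \in \sigma\}.$$
Each facet inequality of a cell $\sigma \ne \sigma_0$ can be written as $u_i \le 1$ or
$v_j \ge 1$ with $u_i,v_j$ linear forms, and the second kind occurs because $0 \notin \sigma$.
Hence
$$|J_\sigma| = \rho\Bigl(\min_j v_j(x) - \max\{1,u_1(x),u_2(x),\dots\}\Bigr).$$
This has the form \eqref{eq:normal} with two nonempty lists of length at most $r$, and so do
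$\rho(\ell)$ and $\rho(-\ell)$, whose difference is $\ell$. So $f$ is a linear combination of
$n+1$ such functions. Compute each of them as in Lemma~\ref{lemma:normal}, taking $m$ to be the
power of $2$ with $r \le m < 2r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arora}
R. Arora, A. Basu, P. Mianjy and A. Mukherjee,
{\em Understanding deep neural networks with rectified linear units},
International Conference on Learning Representations, 2018.

\bibitem{Boyd_Vandenberghe}
S. Boyd and L. Vandenberghe,
{\em Convex optimization},
Cambridge University Press, 2004.

\bibitem{Brunck}
F. Brunck, C. Hertrich, K. Rue{\ss}, J. Stade and A. Yehudayoff,
{\em Two ReLU layers is all you need},
arXiv:2610.28587.

\bibitem{Calegari}
D. Calegari,
{\em Triangulating PL functions and the existence of efficient ReLU DNNs},
arXiv:2505.07137.

\bibitem{He}
J. He, L. Li, J. Xu and C. Zheng,
{\em ReLU deep neural networks and linear finite elements},
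J. Comput. Math. {\bf 38} (2020), 502--527.

\bibitem{Hu_Xu}
J. Hu and S. Xu,
{\em Exact neural representation of piecewise polynomials: optimal depth and function spaces},
arXiv:2612.12557.

\bibitem{Longo}
M. Longo, J. A. A. Opschoor, N. Disch, C. Schwab and J. Zech,
{\em De Rham compatible deep neural network FEM},
arXiv:2201.05395.

\bibitem{Petersen_Zech}
P. Petersen and J. Zech,
{\em Mathematical theory of deep learning},
arXiv:2407.18384.

\bibitem{Wang_Sun}
S. Wang and X. Sun,
{\em Generalization of hinging hyperplanes},
IEEE Trans. Inform. Theory {\bf 51} (2005), 4425--4431.

\bibitem{Zanotti}
L. Zanotti,
{\em Linear-size neural network representation of piecewise affine functions in $\R^2$},
arXiv:2503.13001.

\end{thebibliography}

\end{document}
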